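# A Chord-Map Proof of the Convergence of an Eighth-Order Method for Solving Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Argyros, John and Regmi established local and semi-local convergence of Wang's three-step method in Banach spaces under generalized continuity conditions on the first derivative. We give a simpler proof of their local theorem. One iteration is written entirely in terms of the chord map, and a single bound on the derivative of that map controls all three steps. No Newton steps or inverses at the intermediate points are needed. The same form of the method yields their semi-local theorem, under their assumption that a scalar majorizing sequence stays in the admissible range. Both theorems are obtained with no added hypothesis and no loss in the error bounds. In three test problems the argument also enlarges the radius of convergence.

**Keywords:** nonlinear equations; chord method; Banach space; local convergence; semi-local convergence

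## 1. Introduction

Discretized boundary value problems, integral equations and many other models lead to an equation

$$F(x)=0,$$

where $F:Q\subset Q_1\to Q_2$ is Fréchet differentiable, $Q_1$ and $Q_2$ are Banach spaces, and $Q$ is open and convex. The standard way to solve it is Newton's method. Its order can be raised cheaply by adding steps that reuse the inverse of the derivative, an idea associated with Shamanskii [2].

We study a method of this kind introduced by Wang [3]. Given $x_0\in Q$, it is defined for $n=0,1,2,\dots$ by

$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
A_n&=F'(x_n)^{-1}\big(F'(x_n)-F'(y_n)\big),\\
z_n&=y_n-(I+A_n+c_1A_n^2)F'(x_n)^{-1}F(y_n),\\
x_{n+1}&=z_n-(I+A_n+c_2A_n^2)F'(x_n)^{-1}F(z_n),
\end{aligned}\tag{1}
$$

where $c_1=5/4$ and $c_2=3/2$.

Order eight is reported in [3] for systems in $\mathbb R^m$, by Taylor expansions that involve high derivatives of $F$. We do not consider the order here. Argyros, John and Regmi [1] proved a local and a semi-local convergence theorem for (1) using conditions on $F'$ alone. Their paper is the closest earlier work, and it contains the only proofs of these theorems that we know. Analyses of other frozen-derivative and three-step methods appear in [4,5].

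The local proof in [1] compares the second and third steps with Newton steps from $y_n$ and $z_n$. It therefore inverts $F'(y_n)$ and $F'(z_n)$, which the method never does, and it must then estimate how these inverses differ from $F'(x_n)^{-1}$.

This detour can be avoided. Fix $x\in Q$ with $F'(x)$ invertible, and consider the chord map and its derivative,

$$\Phi(u)=u-F'(x)^{-1}F(u),\qquad \Phi'(u)=F'(x)^{-1}\big(F'(x)-F'(u)\big).$$

The weight operator in (1) is a value of $\Phi'$. Hence one iteration $x\mapsto x^+$ reads

$$y=\Phi(x),\qquad A=\Phi'(y),\qquad z=T_1(y),\qquad x^+=T_2(z),\tag{2}$$

where

$$T_i(u)=\Phi(u)+(A+c_iA^2)\big(\Phi(u)-u\big),\qquad i=1,2.\tag{3}$$

Every zero of $F$ is a fixed point of $\Phi$. The estimate needed for $A$ bounds $\Phi'$ on a whole ball about the zero, and so it also bounds the error of $\Phi$ on that ball. The local proof consists of this observation.

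The ingredients are classical. Estimating chord steps and their perturbations is standard [6,7], as are majorizing sequences [6] and affine invariant hypotheses [8]. The continuity conditions, and the two alternative bounds for $F'(x)-F'(y)$, come from [1]. Our contribution is the use of (2) and (3) to shorten the analysis of (1). In the semi-local case the saving is smaller: we keep the majorizing argument of [1], but one growth estimate replaces its separate decompositions of $F(z_n)$ and $F(x_{n+1})$.

Section 2 treats local convergence and Section 3 semi-local convergence. Radii are compared in Section 4, and Section 5 concludes.

## 2. Local Convergence

We write $S(x,\rho)$ and $S[x,\rho]$ for open and closed balls. Only two standard facts are used.

* **Banach lemma.** If $\|L-I\|\le q<1$, then $L$ is invertible and $\|L^{-1}\|\le 1/(1-q)$.
* **Mean value inequality** [9, (8.5.1)]. Let $G$ be Fréchet differentiable along the segment from $p$ to $q$, and let $\|G'(p+\theta(q-p))\|\le\varphi(\theta)$ for a monotone $\varphi:[0,1]\to[0,\infty)$. Then $\|G(q)-G(p)\|\le\|q-p\|\int_0^1\varphi(\theta)\,d\theta$.

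We impose the following conditions. Corollary 1 shows that they follow from those of [1].

**(C₁)** $F(x^*)=0$ and $S(x^*,r)\subset Q$ for some $r>0$.

**(C₂)** There are a bounded invertible linear operator $\mathscr B:Q_1\to Q_2$ and non-decreasing functions $w_0:[0,r)\to[0,1)$ and $w:[0,\infty)\to[0,\infty]$, with $w$ finite on $[0,r)$, such that for all $u,v\in S(x^*,r)$

$$\|\mathscr B^{-1}(F'(u)-\mathscr B)\|\le w_0(\|u-x^*\|),\qquad \|\mathscr B^{-1}(F'(u)-F'(v))\|\le w(\|u-v\|).$$

For $0\le s\le t<r$, put

$$\kappa_t(s)=\frac{\min\{w(t+s),\ w_0(t)+w_0(s)\}}{1-w_0(t)}.$$

**(C₃)** There are non-decreasing functions $g_1,g_2:[0,r)\to[0,1]$ and $g_3:[0,r)\to[0,1)$ such that, for every $t\in[0,r)$,

$$g_1(t)\ge\frac{\int_0^1w(\theta t)\,d\theta}{1-w_0(t)},\qquad g_{i+1}(t)\ge\big[b_i+(a+c_ia^2)(1+b_i)\big]g_i(t)\quad(i=1,2),\tag{4}$$

where $s_i=g_i(t)t$, $a=\kappa_t(s_1)$ and $b_i=\int_0^1\kappa_t(\theta s_i)\,d\theta$.

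**Note.** Replacing $F$ by $\mathscr B^{-1}F$ changes neither the zeros nor the iterates. We therefore take $\mathscr B=I$ in all proofs.

Let $x\in S(x^*,r)$ and $t=\|x-x^*\|$. By the Banach lemma, $F'(x)$ is invertible and $\|F'(x)^{-1}\|\le1/(1-w_0(t))$. Thus (C₂) gives, for $v\in S[x^*,t]$,

$$\|\Phi'(v)\|\le\frac{\min\{w(\|v-x\|),\ w_0(t)+w_0(\|v-x^*\|)\}}{1-w_0(t)}\le\kappa_t(\|v-x^*\|).\tag{5}$$

Apply the mean value inequality to $\Phi$ on the segment from $x$ to $x^*$, using the first entry of the minimum. Since $\Phi(x^*)=x^*$, we get $\|y-x^*\|\le s_1\le t$. Then (5) gives $\|A\|=\|\Phi'(y)\|\le a$.

Now let $i\in\{1,2\}$ and $\|u-x^*\|\le s_i$. On the segment from $x^*$ to $u$, the mean value inequality and (5) give $\|\Phi(u)-x^*\|\le b_is_i$. Hence $\|\Phi(u)-u\|\le(1+b_i)s_i$, and by (3) and (4),

$$\|T_i(u)-x^*\|\le\big[b_i+(a+c_ia^2)(1+b_i)\big]s_i\le s_{i+1}.$$

So $T_i$ maps $S[x^*,s_i]$ into $S[x^*,s_{i+1}]$. By (2), $\|z-x^*\|\le s_2$ and $\|x^+-x^*\|\le s_3=g_3(t)t$. In particular $x^+$ is no farther from $x^*$ than $x$ is, and the step can be repeated. Since $g_3$ is non-decreasing and less than $1$, we have proved the following.

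**Theorem 1.** *Assume (C₁)–(C₃), and let $x_0\in S(x^*,r)$. Then the iterates (1) are well defined and lie in $S(x^*,r)$. With $t_n=\|x_n-x^*\|$, they satisfy*

$$\|y_n-x^*\|\le g_1(t_n)t_n,\qquad\|z_n-x^*\|\le g_2(t_n)t_n,\qquad t_{n+1}\le g_3(t_n)t_n.$$

*Consequently $t_n\le g_3(t_0)^nt_0$, and $x_n\to x^*$.*

We now recall the hypotheses of [1, Theorem 1] in compact notation. The function $w_0:[0,\infty)\to[0,\infty)$ is continuous and non-decreasing, and $\rho_0$ is the least root of $w_0(t)=1$. The function $w$ is continuous, non-negative and non-decreasing on $[0,\rho_0)$. The first inequality in (C₂) holds on $Q$, and the second on $Q\cap S(x^*,\rho_0)$. The function $g_1$ is given by equality in (4), and

$$g_{i+1}(t)=\left[g_1(s_i)+\frac{\bar a_iW_i}{1-w_0(s_i)}+(\bar a_1+c_i\bar a_1^2)\frac{W_i}{1-w_0(t)}\right]g_i(t),\qquad i=1,2.\tag{6}$$

Here $s_i=g_i(t)t$ and $W_i=1+\int_0^1w_0(\theta s_i)\,d\theta$. The number $\bar a_i$ is $\kappa_t(s_i)$, or the same quotient with either entry of the minimum as numerator. Finally, $r_i$ is the least positive root of $g_i(t)=1$ in the interval where $g_i$ is defined with positive denominators, and $r=\min\{r_1,r_2,r_3\}$. It is assumed that these roots exist, that $F(x^*)=0$ and that $S[x^*,r]\subset Q$.

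**Corollary 1** ([1, Theorem 1]). *Under these hypotheses, Theorem 1 holds with this radius $r$ and these functions $g_1,g_2,g_3$.*

**Proof.** Set $w=\infty$ on $[\rho_0,\infty)$. Since $r<\rho_0$, conditions (C₁) and (C₂) hold. Each $g_i$ is non-decreasing, and so is less than $1$ on $[0,r)$. The definition of $\kappa_t$ gives

$$a\le\bar a_1,\qquad b_i\le\bar a_i\le\frac{\bar a_iW_i}{1-w_0(s_i)},\qquad 1+b_i\le\frac{W_i}{1-w_0(t)}.$$

Hence (6) implies (4), even without its term $g_1(s_i)$. □

For completeness, we add a uniqueness statement modelled on [1, Proposition 1].

**Proposition 1.** *Let $F(x^*)=0$. Suppose that the first inequality in (C₂) holds on $Q\cap S[x^*,\rho]$ with a non-decreasing $w_0:[0,\rho]\to[0,\infty)$, and that $q=\int_0^1w_0(\theta\rho)\,d\theta<1$. Then $F$ has no other zero in this set.*

**Proof.** Let $u$ be a zero in the set. The map $v\mapsto v-F(v)$ fixes $u$ and $x^*$, so the mean value inequality gives $\|u-x^*\|\le q\|u-x^*\|$. □

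## 3. Semi-Local Convergence

A solution is no longer assumed to exist. We again show that each $T_i$ maps one ball into the next, but the balls are now centred at $y_n$. The conditions are as follows.

**(H₁)** There are $R>0$, a bounded invertible linear operator $\mathscr B$, and non-decreasing functions $\gamma_0:[0,R)\to[0,1)$ and $\gamma:[0,R)\to[0,\infty)$ such that

$$\|\mathscr B^{-1}(F'(u)-\mathscr B)\|\le\gamma_0(\|u-x_0\|),\qquad\|\mathscr B^{-1}(F'(u)-F'(v))\|\le\gamma(\|u-v\|)$$

for all $u,v\in Q\cap S(x_0,R)$ with $\|u-v\|<R$. In particular, $F'(x_0)$ is invertible.

**(H₂)** There is a sequence $0=\alpha_0\le\beta_0\le\eta_0\le\alpha_1\le\beta_1\le\eta_1\le\cdots$ with limit $R^*<R$ such that $\beta_0\ge\|F'(x_0)^{-1}F(x_0)\|$ and, for all $n$,

$$
\begin{aligned}
\eta_n-\beta_n&\ge(1+a_n+c_1a_n^2)\,f_n(\beta_n)/d_n,\\
\alpha_{n+1}-\eta_n&\ge(1+a_n+c_2a_n^2)\,f_n(\eta_n)/d_n,\\
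\beta_{n+1}-\alpha_{n+1}&\ge f_n(\alpha_{n+1})/d_{n+1}.
\end{aligned}\tag{7}
$$

Here $d_n=1-\gamma_0(\alpha_n)$, $a_n=\min\{\gamma(\beta_n-\alpha_n),\gamma_0(\alpha_n)+\gamma_0(\beta_n)\}/d_n$, and

$$f_n(\tau)=\int_0^{\beta_n-\alpha_n}\gamma(\sigma)\,d\sigma+\int_{\beta_n}^{\tau}\Big(1+\min\{\gamma_0(\sigma),\ \gamma_0(\alpha_n)+\gamma(\sigma-\alpha_n)\}\Big)d\sigma.$$

**(H₃)** $S[x_0,R^*]\subset Q$.

Take $\mathscr B=I$. We show by induction that $x_n$ and $y_n$ are defined and satisfy

$$\|x_n-x_0\|\le\alpha_n,\qquad\|y_n-x_n\|\le\beta_n-\alpha_n.\tag{8}$$

This holds for $n=0$. Assume it for $n$. Then $\|F'(x_n)^{-1}\|\le1/d_n$ and $\|A_n\|\le a_n$. The mean value inequality for $v\mapsto F(v)-F'(x_n)v$ gives

$$\|F(y_n)\|=\|F(y_n)-F(x_n)-F'(x_n)(y_n-x_n)\|\le f_n(\beta_n).$$

Let $\beta_n\le\tau\le R^*$ and $\|u-y_n\|\le\tau-\beta_n$. For $\theta\in[0,1]$, put $v=y_n+\theta(u-y_n)$ and $\sigma=\beta_n+\theta(\tau-\beta_n)$. By (8), $\|v-x_n\|\le\sigma-\alpha_n$ and $\|v-x_0\|\le\sigma$. So $v\in Q$, and (H₁) gives

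$$\|F'(v)\|\le1+\min\{\gamma_0(\sigma),\ \gamma_0(\alpha_n)+\gamma(\sigma-\alpha_n)\}.$$

The mean value inequality now yields the growth estimate

$$\|F(u)\|\le f_n(\tau)\qquad\text{whenever }\|u-y_n\|\le\tau-\beta_n.\tag{9}$$

For such $u$, formula (3) with $x=x_n$ gives

$$\|T_i(u)-y_n\|\le\tau-\beta_n+(1+a_n+c_ia_n^2)\,f_n(\tau)/d_n.$$

Use this first with $(u,\tau,i)=(y_n,\beta_n,1)$ and then with $(z_n,\eta_n,2)$. By (7),

$$\|z_n-y_n\|\le\eta_n-\beta_n,\qquad\|x_{n+1}-y_n\|\le\alpha_{n+1}-\beta_n.$$

Therefore $\|x_{n+1}-x_n\|\le\alpha_{n+1}-\alpha_n$ and $\|x_{n+1}-x_0\|\le\alpha_{n+1}$, so $F'(x_{n+1})$ is invertible. Finally, (9) and (7) give

$$\|y_{n+1}-x_{n+1}\|\le f_n(\alpha_{n+1})/d_{n+1}\le\beta_{n+1}-\alpha_{n+1}.$$

This completes the induction.

Summing the increments gives $\|x_m-x_n\|\le\alpha_m-\alpha_n$ for $m\ge n$. Thus $\{x_n\}$ converges to some $x^*\in S[x_0,R^*]$. Moreover,

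$$\|F(x_n)\|=\|F'(x_n)(y_n-x_n)\|\le2(\beta_n-\alpha_n)\to0,$$

so $F(x^*)=0$ by continuity. We have proved the following.

**Theorem 2.** *Assume (H₁)–(H₃). Then the iterates (1) are well defined and lie in $S[x_0,R^*]$. The sequence $\{x_n\}$ converges to a zero $x^*\in S[x_0,R^*]$ of $F$, and $\|x^*-x_n\|\le R^*-\alpha_n$ for all $n$.*

In [1, Theorem 2], the functions $\gamma_0$ and $\gamma$ are also continuous, $R$ is the least root of $\gamma_0(t)=1$, and the inequalities in (H₁) are assumed. The scalar sequence, in which our $\eta_n$ is called $\gamma_n$, starts from $\alpha_0=0$ and $\beta_0\ge\|F'(x_0)^{-1}F(x_0)\|$. It is defined by equality in (7), with $f_n(\beta_n)$, $f_n(\eta_n)$ and $f_n(\alpha_{n+1})$ replaced respectively by

$$\lambda_n=\int_0^{\beta_n-\alpha_n}\gamma(\sigma)\,d\sigma,\qquad\mu_n=\lambda_n+\int_{\beta_n}^{\eta_n}(1+\gamma_0(\sigma))\,d\sigma,$$

$$\delta_{n+1}=\int_0^{\alpha_{n+1}-\alpha_n}\gamma(\sigma)\,d\sigma+(1+\gamma_0(\alpha_n))(\alpha_{n+1}-\beta_n).$$

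Either entry of the minimum may be used in $a_n$. It is assumed that $\alpha_n\le R_0$ for some $R_0<R$ and all $n$, and that $S[x_0,R^*]\subset Q$, where $R^*=\lim\alpha_n$.

**Corollary 2** ([1, Theorem 2]). *Under these hypotheses, Theorem 2 holds with this sequence and this $R^*$.*

**Proof.** The increments of the sequence are non-negative, and $R^*\le R_0<R$. We have $f_n(\beta_n)=\lambda_n$. The first entry of the minimum in $f_n$ gives $f_n(\eta_n)\le\mu_n$, and the second gives $f_n(\alpha_{n+1})\le\delta_{n+1}$. Hence (7) holds. □

The corresponding uniqueness statement is modelled on [1, Proposition 2].

**Proposition 2.** *Let $\bar x\in Q\cap S[x_0,R_1]$ be a zero of $F$, and let $R_2\ge R_1$. Suppose that the first inequality in (H₁) holds on $Q\cap S[x_0,R_2]$ with a non-decreasing $\gamma_0:[0,R_2]\to[0,\infty)$, and that $q=\int_0^1\gamma_0((1-\theta)R_1+\theta R_2)\,d\theta<1$. Then $F$ has no other zero in this set.*

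**Proof.** For a zero $u$ in the set, apply the mean value inequality to $v\mapsto v-F(v)$ on the segment from $\bar x$ to $u$. It gives $\|u-\bar x\|\le q\|u-\bar x\|$. □

## 4. Numerical Examples

We revisit Examples 1–3 of [1], with the same constants. In each, $x^*=0$, $\mathscr B=I$, $w_0(t)=L_0t$ and $w(t)=Lt$, where $L_0\le L$. Taking equality in (4) gives

$$g_1(t)=\frac{Lt}{2(1-L_0t)},\qquad g_{i+1}(t)=\left[(1+a+c_ia^2)\frac{1+L_0s_i/2}{1-L_0t}-1\right]g_i(t),$$

with $s_i=g_i(t)t$ and $a=L_0(t+s_1)/(1-L_0t)$. These functions increase on $[0,1/L_0)$. So (C₃) holds for any $r<1/L_0$ at which all three are less than $1$.

**Example 1.** On the open unit ball of $\mathbb R^3$ with the maximum norm, let

$$F(x)=\Big(e^{x_1}-1,\ \tfrac{e-1}{2}x_2^2+x_2,\ x_3\Big)^T.$$

On $S(0,1/(e-1))$, condition (C₂) holds with $L_0=e-1$ and $L=e^{1/(e-1)}$.

**Example 2.** For $F(x)=\sin x$ on $\mathbb R$, we may take $L_0=L=1$.

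**Example 3.** On the open unit ball of $C[0,1]$, let

$$F(v)(\xi)=v(\xi)-7\int_0^1\xi s\,v(s)^3\,ds.$$

Here we may take $L_0=21/2$ and $L=21$.

Table 1 lists an admissible radius for each problem, with the values of $g_i$ rounded to three decimals.

**Table 1.** Radii of convergence for Examples 1–3.

| | Radius in [1] | Admissible $r$ in Theorem 1 | $g_1(r)$ | $g_2(r)$ | $g_3(r)$ |
|---|---|---|---|---|---|
| Example 1 | 0.175791 | 0.180 | 0.233 | 0.443 | 0.934 |
| Example 2 | 0.305102 | 0.314 | 0.229 | 0.448 | 0.975 |
| Example 3 | 0.0240001 | 0.025 | 0.356 | 0.540 | 0.897 |

The gains are modest, and these radii are not claimed to be optimal.

## 5. Conclusions

Written through the chord map, the two corrections in (1) are the same operation with different constants, and their weight operator is a derivative of that map. The local theorem of [1] then follows from the single bound (5), without inverting $F'$ at $y_n$ or $z_n$. The semi-local theorem follows from the usual bound on the Newton residual and the growth estimate (9). The proofs use only that $c_1,c_2\ge0$, so Theorems 1 and 2 hold as stated for any non-negative constants in (1).
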